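# Preference-Based Multi-Agent Reinforcement Learning: First-Moment Coverage and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a Nash equilibrium of a general-sum linear Markov game from $N$ offline trajectory comparisons. Zhang et al. (2024) proposed unilateral coverage as a sufficient condition, but their bound stays of the order of the horizon for every dataset. We prove a vanishing bound under a weaker condition: the comparisons need only cover the differences between the *mean* features of an equilibrium and those of its unilateral deviations. The bound involves no policy class and no dependence on the numbers of states and actions. We also show that the same relaxation is impossible for transition coverage. Finally, we determine the minimax Nash gap, up to logarithms, for fixed dimension, horizon and number of players. With coverage coefficient $C^*$, it is $(C^*/N)^{1/3}$ for independent players with memory and $(C^*/N)^{1/2}$ with a public coin. For Markov policies on $S$ states it is $\min\{1,\sqrt{SC^*/N}\}$.

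**Keywords:** multi-agent reinforcement learning · preference feedback · dataset coverage

## 1 Introduction

Systems of interacting agents are often easier to judge than to score. An annotator can say which of two episodes served an agent better, even when no reward function is available. Preference-based multi-agent reinforcement learning (PbMARL) asks for an approximate equilibrium given a fixed collection of such judgments.

Zhang et al. (2024) introduced this problem for linear Markov games. Their main result (Theorems 2 and 4 there) bounds the Nash gap of a Markov policy by the uncertainty along the unilateral deviations from an equilibrium.

That result leaves two obstacles. First, it measures the uncertainty of each step's reward, which comparisons never identify, so the bound does not tend to zero. Second, its proof needs concentration for the value functions of all policies at once, and linearity alone does not give this. We overcome both obstacles and show that the resulting rates are optimal.

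### 1.1 Contributions and Technical Novelties

**1. A Weaker Sufficient Coverage Condition.** Theorem 3, our main result, needs only first-moment unilateral coverage of the comparisons, together with the usual unilateral coverage of the transitions. Theorem 2 shows that first moments are not enough for the transitions.

**2. Minimax Rates.** Theorem 1 and Corollary 1 give the following matching bounds. Logarithms and factors depending on the dimension, horizon and number of players are suppressed.

| Output policy | Minimax Nash gap |
|---|---|
| Markov | $\min\{1,\sqrt{SC^*/N}\}$ |
| History-dependent, independent randomization | $\min\{\sqrt{SC^*/N},\ (C^*/N)^{1/3}\}$ |
| History-dependent, public coin | $\sqrt{C^*/N}$ |

Thus a bound free of $S$ requires memory, and such a bound with rate $N^{-1/2}$ also requires shared randomness.

**3. Algorithmic Techniques.** Our players carry a promise about their expected future *features*, so that unidentified reward directions cancel when actions are compared. They select continuation equilibria from a small class of hashed rules. Balancing the approximation and estimation errors of this class gives the exponent $1/3$.

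## 2 Related Works

**Preference-Based Reinforcement Learning.** For one agent, Zhu et al. (2023) and Zhan et al. (2023) measure reward coverage through expected differences. Our preference condition is the unilateral analogue of theirs, and our reward estimator follows Zhu et al.

**Offline Reinforcement Learning.** For one agent, first-moment coverage also suffices for the transitions (Zanette et al., 2021). Theorem 2 shows that general-sum games behave differently.

**Offline MARL.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). With observed rewards, $N^{-1/2}$ rates are known for zero-sum linear games (Zhong et al., 2022; Xiong et al., 2023). The general-sum bounds depend on the number of states (Cui and Du, 2022b) or on the log-size of a policy class (Zhang, Bai and Jiang, 2023). We borrow the idea of minimizing an upper bound on the gap from Cui and Du (2022b).

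**PbMARL.** The closest works are Zhang et al. (2024) and Nika et al. (2026). The latter study corrupted data under second-moment coverage of both comparisons and transitions. They state an $N^{-1/2}$ statistical term, free of $S$, for Markov outputs. The instances in Theorem 1 have bounded likelihood ratios and so satisfy second-moment coverage. A bound of that form therefore cannot hold when the behavior policy may be correlated across players, as it may be here and in Zhang et al.

**Equilibrium Value Sets.** Recursion over promised values goes back to Abreu, Pearce and Stacchetti (1990); Gan and Majumdar (2025) use it in known stochastic games. Successor features, and sets of them, appear in Barreto et al. (2017) and Brantley et al. (2021). We also use the Shapley–Folkman lemma (Starr, 1969).

## 3 Preliminaries

**General-sum Markov Games.** There are $m$ players, a horizon $H$, a finite state space $\mathcal S$ of size $S$, an initial state $s_1$, and finite action sets. A history at step $h$ is a sequence $t=(s_1,\mathbf a_1,\dots,s_h)$ of states and joint actions.

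In a *product policy*, the players randomize independently given the history. The policy is *Markov* if it uses only $(h,s_h)$. In a *public-coin policy*, the history also contains independent uniform signals, one shown to all players before each step. Let $V_i^\pi$ be the expected return of player $i$, and define
$$\operatorname{Nash-Gap}(\pi)=\sum_{i=1}^m\Big[\sup_{\pi_i'}V_i^{\pi_i',\pi_{-i}}-V_i^\pi\Big].$$
Deviations may use the whole history. For Markov $\pi$, this agrees with the definition of Zhang et al.

**Assumption 1.** For a known feature map $\psi$ into $\mathbb R^d$,
$$P_h(s'\mid s,\mathbf a)=\langle\psi(s,\mathbf a),\mu_h(s')\rangle,\qquad r_{h,i}(s,\mathbf a)=\langle\psi(s,\mathbf a),\theta_{h,i}\rangle\in[0,1].$$
We use the standard normalization $\|\psi\|\le1$, $\|\theta_{h,i}\|\le\sqrt d$ and $\|\mu_hf\|\le\sqrt d\|f\|_\infty$, where $\mu_hf=\sum_{s'}f(s')\mu_h(s')$.

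Let $\bar\psi_h(s,\mathbf a)\in\mathbb R^{dH}$ contain $\psi(s,\mathbf a)$ in block $h$ and zeros elsewhere. Write
$$\psi(\tau)=\sum_h\bar\psi_h(s_h,\mathbf a_h),\qquad \psi^\pi=\mathbb E_\pi\psi(\tau),\qquad \theta_i=(\theta_{h,i})_{h\le H},$$
so that $V_i^\pi=\langle\theta_i,\psi^\pi\rangle$. We abbreviate $\psi_h=\psi(s_h,\mathbf a_h)$ and $Pf=\sum_sP(s)f(s)$.

**Offline Preference Data.** We observe $N\ge H$ independent pairs $(\tau,\tau')$. Both trajectories are drawn independently from an unknown joint behavior policy $\pi^b$. Put $z=\psi(\tau)-\psi(\tau')$. Each pair carries labels $y_i\sim\mathrm{Ber}(\sigma(\langle\theta_i,z\rangle))$, where $\sigma$ is the logistic function.

Throughout,
$$k=dH+2m,\qquad \kappa=2+e^H+e^{-H},\qquad \iota=\log(2mdHN/\delta).$$
Here $1/\kappa$ is the least slope of $\sigma$ on $[-H,H]$, the usual constant in Bradley–Terry estimation. The symbols $c,C,C_0$ denote positive absolute constants.

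## 4 Dataset Coverage Theory

### 4.1 Policy Coverages

Zhang et al. measure reward uncertainty by $\sum_h\|\bar\psi_h\|_{\Sigma^{-1}}$, where $\Sigma=\lambda I+\sum zz^\top$. No amount of data makes this small.

**Proposition 1.** For every dataset and every $(h,s,\mathbf a)$, we have $\|\bar\psi_h(s,\mathbf a)\|_{\Sigma^{-1}}\ge1/\sqrt{\lambda d}$.

*Proof.* Let $e$ contain $\mu_h\mathbf 1$ in block $h$ and zeros elsewhere. Transition probabilities sum to one, so $\langle\bar\psi_h,e\rangle=1$ and $\langle z,e\rangle=0$. Hence $\|e\|_\Sigma^2\le\lambda d$, and Cauchy–Schwarz gives the claim. ∎

Their Theorem 4 uses a constant ridge and multiplies this uncertainty by a radius of order at least $\sqrt d$. Its right-hand side is therefore always $\Omega(H)$.

We split the data into $H$ folds of $n=\lfloor N/H\rfloor$ pairs. Fold $H$ is used for rewards. For $h<H$, the first trajectories of fold $h$ are used for the transition at step $h$. Set
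$$\Sigma^r=I+\sum_{\text{fold }H}zz^\top,\qquad \Sigma_h=I+\sum_{\text{fold }h}\psi_h\psi_h^\top,\qquad u_h(s,\mathbf a)=\|\psi(s,\mathbf a)\|_{\Sigma_h^{-1}}.$$

**Definition 1.** The preference and transition uncertainties of a product policy $\pi$ for player $i$ are
$$U_i^r(\pi)=\max_{\pi_i'}\big\|\psi^{\pi_i',\pi_{-i}}-\psi^\pi\big\|_{(\Sigma^r)^{-1}},\qquad U_{h,i}^P(\pi)=\max_{\pi_i'}\mathbb E_{\pi_i',\pi_{-i}}u_h(s_h,\mathbf a_h).$$

For a given covariance matrix, the triangle inequality shows that $U_i^r$ is at most twice the unilateral reward uncertainty of Zhang et al. We also use a population version.

**Definition 2.** An equilibrium $\pi^*$ is *$C^*$-covered*, where $C^*\ge1$, if every $\pi=(\pi_i,\pi^*_{-i})$ satisfies
$$(\psi^\pi-\psi^{\pi^*})(\psi^\pi-\psi^{\pi^*})^\top\preceq C^*\,\mathbb E[zz^\top],\tag{R}$$
$$\mathbb E_\pi[\psi_h\psi_h^\top]\preceq C^*\,\mathbb E_{\pi^b}[\psi_h\psi_h^\top]\qquad(h<H).\tag{P}$$

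By Jensen's inequality, second-moment coverage of trajectory differences implies (R), up to a factor of four. The converse fails. Under (R), a feature may fluctuate on the equilibrium path and never vary in the data, provided no deviation changes its mean.

### 4.2 Markov Policies and First-Moment Transition Coverage Are Insufficient

**Theorem 1.** Let $S\ge4$ and $N\ge C^*\ge12$. For every algorithm there is a game with $d=9$, $H=m=2$, $S$ states and a $C^*$-covered Markov equilibrium on which the expected Nash gap is at least

- **(a)** $c\min\{1,\sqrt{SC^*/N}\}$, if the algorithm outputs Markov product policies;
- **(b)** $c\min\{\sqrt{SC^*/N},(C^*/N)^{1/3}\}$, if it outputs product policies;
- **(c)** $c\sqrt{C^*/N}$, if it outputs public-coin policies.

**Theorem 2.** Replace the left side of (P) by $\mathbb E_\pi[\psi_h]\,\mathbb E_\pi[\psi_h]^\top$. For every $N$ and every algorithm, even one with public-coin outputs, there is a game with $d=9$, $H=2$, $m=3$ and $S=O(N)$ such that:

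- a Markov equilibrium satisfies the modified conditions with an absolute constant $C^*$;
- the expected Nash gap is at least $c$.

The proofs are in Appendices A.1 and A.2.

### 4.3 First-Moment Preference Coverage Is Sufficient

**Theorem 3.** Under Assumption 1, the algorithm of Section 5 outputs a product policy $\hat\pi$ with the following guarantee. With probability at least $1-\delta$, simultaneously for all product policies $\pi$,
$$\operatorname{Nash-Gap}(\hat\pi)\le\operatorname{Nash-Gap}(\pi)+C\sqrt\iota\sum_{i=1}^m\Big[\kappa dH^2\,U_i^r(\pi)+H\sum_{h<H}\Gamma\big(U^P_{h,i}(\pi)\big)\Big]+\frac{Cm}N,$$
where $\Gamma(u)=(ku)^{2/3}$.

The public-coin variant satisfies the same bound with $\Gamma(u)=\sqrt k\,u$. The Markov variant outputs a Markov product policy and satisfies it, for all Markov $\pi$, with $\Gamma(u)=\sqrt{d+S}\,u$.

**Corollary 1.** If some equilibrium is $C^*$-covered, then taking $\delta=1/(2HN)$ gives
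$$\mathbb E\operatorname{Nash-Gap}(\hat\pi)\le\widetilde O\Big(mH^{7/3}\Big(\frac{dk^2C^*}{N}\Big)^{1/3}+m\kappa d^{3/2}H^{7/2}\sqrt{\frac{C^*}N}\Big).$$
With a public coin, the first term becomes $mH^{5/2}\sqrt{dkC^*/N}$. For the Markov variant and a covered Markov equilibrium, it becomes $mH^{5/2}\sqrt{d(d+S)C^*/N}$.

The algorithm does not need to know $C^*$. The proofs are in Appendix A.3.

## 5 Algorithmic Techniques

### 5.1 High-level Methodology

**Step 1: Reward and Transition Estimation.** Let $\Theta\subset\mathbb R^{dH}$ be the compact convex set of reward parameters allowed by Assumption 1. Let $\hat\theta_i$ maximize over $\Theta$ the likelihood of player $i$'s labels in fold $H$. Define
$$C_r=C_0\kappa\sqrt{dH\iota},\qquad \Theta_i=\{\theta\in\Theta:\|\theta-\hat\theta_i\|_{\Sigma^r}\le C_r\},\qquad \bar r_i(x)=\max_{\theta\in\Theta_i}\langle\theta,x\rangle.$$
For $h<H$ and a function $f$ on $\mathcal S$, define, coordinate by coordinate,
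$$\hat P_hf(s,\mathbf a)=\psi(s,\mathbf a)^\top\Sigma_h^{-1}\sum_{\text{fold }h}\psi_h\,f(s_{h+1}).$$

**Step 2: Surrogate Minimization.** Working backward, we find all promises that the data certify. We then execute the initial promise with the smallest certified gap.

### 5.2 Successor-Feature Promises

A promise is a vector $v=(\phi,\overline g,\underline g)\in\mathbb R^{dH}\times\mathbb R^m\times\mathbb R^m=\mathbb R^k$. It makes two assertions about the remaining steps. Player $i$ earns at least $\langle\theta_i,\phi\rangle-\underline g_i$, and no deviation earns that player more than $\langle\theta_i,\phi\rangle+\overline g_i$. The unknown number $\langle\theta_i,\phi\rangle$ cancels in the gap.

Let $\mathcal L$ be the convex hull of the vectors $\pm(\theta,0,0)$, for $\theta\in\Theta$, and the signed unit vectors of the last $2m$ coordinates. Define the seminorm $\|v\|_*=\max_{\lambda\in\mathcal L}\langle\lambda,v\rangle$, and write $\|\phi\|_*$ for $\|(\phi,0,0)\|_*$. Each $\bar r_i$ is 1-Lipschitz in this seminorm.

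Let $\Psi\subset\mathbb R^{dH}$ consist of the vectors whose blocks lie in the convex hull of $0$ and the features. Put $\varepsilon=1/(2dN)$. Volume bounds provide two nets:

- an $\varepsilon$-net $\mathcal N\subset\Psi$ in $\|\cdot\|_*$, of size at most $(3H\sqrt d/\varepsilon)^{dH}$;
- a set $\Lambda\subset\mathcal L$ with $\mathcal L\subset\Lambda+\varepsilon\mathcal L$, of size at most $(3/\varepsilon)^k$.

We take promises from $\mathcal G=\mathcal N\times\{0,\varepsilon,\dots,H\}^{2m}$. Every such promise satisfies $\|v\|_*\le H$ and $\langle\theta_i,\phi\rangle\in[0,H]$.

### 5.3 Hashed Equilibrium Selection

Set $\bar B=4kdN$ and $M=\lceil6Hd^3\bar B^2/\delta\rceil$. Draw a uniformly random map $\chi:\mathcal S\to[M]$.

Given nonempty sets $E(s)\subset\mathcal G$, a *selection* is a function $f$ with $f(s)\in E(s)$ for all $s$. We use two kinds of basic selections, called *rules*, with ties broken by a fixed order on $\mathcal G$.

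- The *direction rule* $f_\lambda$, for $\lambda\in\Lambda$, maximizes $\langle\lambda,v\rangle$ over $v\in E(s)$.
- The *target rule* for $w\in\mathcal G$ returns $w$ if $w\in E(s)$, and otherwise returns the first element of $E(s)$.

A member of $\mathcal F_B(E)$ splits $[M]$ into at most $2B$ intervals and assigns a rule to each. At state $s$, it applies the rule of the interval containing $\chi(s)$. Therefore
$$\log|\mathcal F_B(E)|\le2B\log\big(M(|\Lambda|+|\mathcal G|)\big)=O(kB\iota).\tag{1}$$
For $h<H$, define the following functions of $(s,\mathbf a)$:
$$B_h=\big\lceil(\sqrt k/u_h)^{2/3}\big\rceil,\qquad b_h=C_0H\sqrt{kB_h\iota}\;u_h.$$
Since $1=\langle\psi,\mu_h\mathbf 1\rangle\le\sqrt d\|\psi\|$ and $I\preceq\Sigma_h\preceq(n+1)I$, we have
$$\varepsilon\le u_h\le1,\qquad B_h\le2(\sqrt k/u_h)^{2/3}\le\bar B.\tag{2}$$

**Algorithm 1.**

1. For $h=H,\dots,1$ and each $s$, construct $\mathcal V_h(s)\subset\mathcal G$ as follows. A *witness* consists of a product distribution $p$ on joint actions and, for every $\mathbf a$, a selection $f_{\mathbf a}\in\mathcal F_{B_h(s,\mathbf a)}(\mathcal V_{h+1})$. Write
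$$\big(q(\mathbf a),\overline w(\mathbf a),\underline w(\mathbf a)\big)=\big(\bar\psi_h(s,\mathbf a),0,0\big)+\hat P_hf_{\mathbf a}(s,\mathbf a).$$
At $h=H$ there are no selections, the last term is zero, and $b_H=0$. Put $(\phi,\overline g,\underline g)$ in $\mathcal V_h(s)$ if some witness satisfies, for all $i$,
$$\overline g_i\ge\min\Big\{H,\ \max_{a_i}\Big[\bar r_i(\mathbb E_{p_{-i}}q-\phi)+\mathbb E_{p_{-i}}(\overline w_i+2b_h)\Big]\Big\},\tag{3}$$
$$\underline g_i\ge\min\Big\{H,\ \bar r_i(\phi-\mathbb E_pq)+\mathbb E_p(\underline w_i+2b_h)\Big\}.\tag{4}$$
Store one witness for each such promise. The set is nonempty because $\overline g_i=\underline g_i=H$ always qualifies.

2. Choose $v_1\in\mathcal V_1(s_1)$ minimizing $\sum_i(\overline g_i+\underline g_i)$.

3. Output the following policy. At $(h,s_h,v_h)$, play the stored distribution $p$. After observing $\mathbf a_h$ and $s_{h+1}$, set $v_{h+1}=f_{\mathbf a_h}(s_{h+1})$.

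The hash is fixed during training, so the promise is a deterministic function of the history. The output is therefore a product policy.

**Public-coin variant.** Set $B_h=1$ and allow each $f_{\mathbf a}$ to be a mixture of members of $\mathcal F_1(\mathcal V_{h+1})$. Extend $\hat P_h$ linearly. During play, the next public signal draws a member of the mixture.

**Markov variant.** Set $b_h=C_0H\sqrt{(d+S)\iota}\,u_h$ for $h<H$. Search over all tables $v_h(s)\in\mathcal G$ whose entries satisfy (3)–(4) with $f_{\mathbf a}=v_{h+1}(\cdot)$ and some product distribution $p_h(s)$. Minimize the same objective at $v_1(s_1)$ and output $(p_h)_h$.

## 6 Discussion

Comparisons and transitions need different kinds of unilateral coverage: first moments suffice for the former but not for the latter. Given that coverage, the attainable rate depends on whether the players have memory and shared randomness.

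Our bounds are tight in $N$, $C^*$ and $S$ up to logarithms. We do not claim optimal dependence on $d$, $H$, $m$ or $\kappa$. Like the theoretical algorithm of Zhang et al., ours is not computationally efficient.

## A Missing Proofs in Section 4

### A.1 Lower Bounds for the Three Policy Classes

**The games.** Let $K\le S-2$ be even and let $0<\eta\le1/2$. The states are $s_1$, $\bot$, and the $K$ pairs $(j,o)\in[K/2]\times\{\pm1\}$. Any extra states are unreachable copies of $\bot$. Each player has actions $\{0,1\}$.

The features are one-hot vectors for nine classes: the four joint actions at $s_1$, the four joint actions at a state $(j,o)$ regardless of which one, and $\bot$. Unspecified rewards are zero and unspecified transitions lead to $\bot$. Assumption 1 then holds for the games below.

Draw $\nu\in\{\pm1\}^{K/2}$ and $\omega\in\{0,1\}^2$ uniformly and independently. Put
$$P_\nu(j,o)=\frac{1+\eta\nu_jo}K,\qquad\alpha=\frac{1+\eta}2.$$
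At step 2 in state $(j,o)$, action $(0,0)$ pays $(\frac14,0)$ and action $(1,1)$ pays $(0,\frac14)$. The rewards and next states at step 1 are as follows.

| Action | Family A | Family B |
|---|---|---|
| $(0,0)$ | $(\frac14,\frac14)$, then $P_\nu$ | $(\frac14,\frac14)$, then $P_\nu$ |
| $(1,0)$ | $(\frac{1+\eta}4,\frac14)$, then $P_{-\nu}$ | $(\frac{1+\alpha}4,\frac14)$, then $\bot$ |
| $(0,1)$ | $(\frac14,\frac14)$, then $\bot$ | $(\frac14,\frac{2-\alpha}4)$, then $\bot$ |
| $(1,1)$ | $(\omega_1,\omega_2)$, then $\bot$ | $(\omega_1,\omega_2)$, then $\bot$ |

Let $\pi^*$ play $(0,0)$ at step 1. At $(j,o)$, it plays $(0,0)$ if $o=\nu_j$ and $(1,1)$ otherwise. Both choices are stage equilibria. The values of $\pi^*$ are $(\frac{1+\alpha}4,\frac{2-\alpha}4)$, and no first-step deviation exceeds them. So $\pi^*$ is a Markov equilibrium in both families.

**Coverage.** At step 1, $\pi^b$ plays $(0,0)$ and $(1,0)$ with probability $4/C^*$ each, and otherwise plays $(0,1)$. At step 2 it is uniform.

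The trajectory likelihood ratios $L$ of a unilateral deviation $\pi$ and $L^*$ of $\pi^*$, relative to $\pi^b$, are at most $C^*$. This gives (P). It also gives $\mathbb E_{\pi^b}(L-L^*)^2\le2C^*$. By Cauchy–Schwarz, for every $\theta$,
$$\langle\theta,\psi^\pi-\psi^{\pi^*}\rangle^2\le2C^*\operatorname{Var}_{\pi^b}\langle\theta,\psi(\tau)\rangle=C^*\,\mathbb E\langle\theta,z\rangle^2,$$
which is (R). The data do not depend on $\omega$.

For a function $v$ on the states $(j,o)$, define
$$\bar v=\frac1K\sum_{j,o}v(j,o),\qquad \zeta(v)=\frac2K\sum_j\nu_j\big(v(j,1)-v(j,-1)\big).$$
Then $P_{\pm\nu}v=\bar v\pm\frac\eta2\zeta(v)$. Write $\bar N=N/C^*$.

**Lemma 1.** Suppose $\eta^2\le K/(768\bar N)$. Every $[0,1]$-valued $v$ computed from the data satisfies $\mathbb E\zeta(v)\le1/4$.

*Proof.* We use Assouad's argument. If $\nu'$ differs from $\nu$ in one sign, then
$$\mathrm{KL}(P_\nu\|P_{\nu'})=\frac{2\eta}K\log\frac{1+\eta}{1-\eta}\le\frac{6\eta^2}K.$$
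Given the trajectories, the labels do not depend on $\nu$. The divergence between the two data laws is thus at most $2N\cdot(8/C^*)\cdot6\eta^2/K\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\mathbb E[\nu_j(v(j,1)-v(j,-1))]\le1/4$ for every $j$. ∎

Fix a product policy. Let $Q_i(\mathbf a)$ be player $i$'s total payoff when the first action is $\mathbf a$ and the policy is followed afterward. Put $\Delta_1=Q_1(1,0)-Q_1(0,0)$ and $\Delta_2=Q_2(0,1)-Q_2(0,0)$.

**Lemma 2.** The Nash gap, averaged over $\omega$, is at least $(\Delta_1^++\Delta_2^+)/32$.

*Proof.* For $\mathbf a\ne(1,1)$ we have $Q_i(\mathbf a)\in[\frac14,\frac34]$, so $|\Delta_i|\le\frac12$. Let $x$ and $y$ be the two players' probabilities of action 1 at step 1. Player 2's advantage of action 1 over action 0 is
$$D=(1-x)\Delta_2+x\big(\omega_2-Q_2(1,0)\big).$$
That player's regret is at least $(1-y)D^++y(-D)^+$.

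Suppose $x\ge3/4$. Then $D\ge1/16$ when $\omega_2=1$, and $D\le-1/16$ when $\omega_2=0$. The average regret is at least $1/32$, which suffices. The case $y\ge3/4$ is symmetric.

Otherwise, when $\omega_2=1$, player 2's regret is at least $(1-y)(1-x)\Delta_2^+\ge\Delta_2^+/16$. The same argument applies to player 1. Average over $\omega$ and add. ∎

**Proof of Theorem 1.** Let $v_1(s)$ and $v_2(s)$ be the probabilities that the output plays $(0,0)$ and $(1,1)$, respectively, after the history $(s_1,(0,0),s)$.

**(a)** Use Family A, the largest even $K\le S-2$, and $\eta=\min\{1/2,\sqrt{K/(768\bar N)}\}$. A Markov policy uses the same $v_1$ after the first action $(1,0)$. Thus
$$\Delta_1=\tfrac14(\eta+P_{-\nu}v_1-P_\nu v_1)=\tfrac\eta4\big(1-\zeta(v_1)\big).$$
By Lemmas 1 and 2, the expected gap is at least $3\eta/512$.

**(b)** Use Family B. Let $K$ be the largest even integer at most $\min\{S-2,2\lceil\bar N^{1/3}\rceil\}$, and let
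$$\eta=\min\Big\{\frac1{2K},\sqrt{\frac K{768\bar N}}\Big\}\ge c\min\big\{\bar N^{-1/3},\sqrt{S/\bar N}\big\}.$$
Put $T=4(\Delta_1^++\Delta_2^+)$ and $\ell=1-v_1-v_2\ge0$. We have $4\Delta_1=\alpha-P_\nu v_1$ and $4\Delta_2=1-\alpha-P_\nu v_2$. Their sum is $P_\nu\ell\ge0$. Consequently,
$$P_\nu\ell\le T,\qquad|P_\nu v_1-\alpha|\le T.$$

The players randomize independently, so at each state $v_1=pp'$ and $v_2=(1-p)(1-p')$ for some $p,p'$. Cauchy–Schwarz gives $\sqrt{v_1}+\sqrt{v_2}\le1$, and hence $\ell\ge2\min\{v_1,v_2\}$. The function $w=\mathbf 1\{v_1>v_2\}$ therefore satisfies $|w-v_1|\le3\ell/2$. It follows that
$$\tfrac52T\ge|P_\nu w-\alpha|=\Big|\big(\bar w-\tfrac12\big)-\tfrac\eta2\big(1-\zeta(w)\big)\Big|.$$
Here $\bar w-\frac12$ is an integer multiple of $1/K$, while $\frac\eta2(1-\zeta(w))\in[0,\frac1{2K}]$. The right side is thus at least $\frac\eta2(1-\zeta(w))$. Lemma 1 gives $\mathbb ET\ge3\eta/20$, and Lemma 2 gives an expected gap of at least $3\eta/2560$.

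In (a) and (b), the bound on the average over $(\nu,\omega)$ implies the bound for some instance.

**(c)** Let only player 1's first action affect features and rewards, with one-hot features. Action 0 pays $1/2$ and action 1 pays $1/2\pm\eta$, where $\eta=\bar N^{-1/2}/3$. Let $\pi^b$ play action 1 with probability $1/C^*$. The coverage argument above applies to this action's likelihood ratio.

A pair contains both actions with probability at most $2/C^*$. Its label then has divergence $\eta\tanh(\eta/2)\le\eta^2/2$ between the two games. The total divergence is at most $1/9$, so the total variation distance is at most $1/4$. On average over the sign, the output plays the worse action with probability at least $3/8$. The average gap is at least $3\eta/8$. ∎

### A.2 First-Moment Transition Coverage Is Insufficient

**Proof of Theorem 2.** Keep the states, the signs $\nu$, and the notation $\bar v,\zeta(v)$. The actions are $a_1,a_2\in\{\pm1\}$ and $a_3\in\{0,1,2\}$. Put $\xi=a_1a_2\mathbf 1\{a_3=0\}$, and draw $(\omega_0,\omega_1,\omega_2)$ uniformly from $\{\pm1\}^3$. At step 1, set
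$$P(j,o\mid\mathbf a)=\frac{2-a_1\nu_jo+\omega_0\xi}{4K},\qquad P(\bot\mid\mathbf a)=\frac{2-\omega_0\xi}4,$$
with rewards
$$\Big(\frac12+\frac{a_1}{32}+\frac{\omega_1\xi}4,\quad\frac12+\frac{\omega_2\xi}4,\quad\frac12-\frac{a_3}4\Big).$$
At step 2, players 1 and 2 each receive $\frac14\mathbf 1\{a_3\ne0\}$ at $(j,o)$ and $\frac18$ at $\bot$. Player 3 receives zero.

At $s_1$, use the features $\frac12(1,a_1,a_3/2,\xi)$ in coordinates 1–4. Use coordinates 5–7 as indicators of three cases: $(j,o)$ with $a_3=0$, $(j,o)$ with $a_3\ne0$, and $\bot$. Two zero coordinates make $d=9$. For $\|f\|_\infty\le1$ we have $\|\mu_hf\|^2\le4+\frac14+1+3<9$, and Assumption 1 holds.

*Payoffs.* Given a policy, let $\frac12+w_{\mathbf a}(s)$ be its probability of $a_3\ne0$ after $(s_1,\mathbf a,s)$. With a public coin, condition on the first signal and average over the second. The expected second-step reward of players 1 and 2 is
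$$\frac18+\frac{2+\omega_0\xi}{16}\,\bar w_{\mathbf a}-\frac{a_1}{32}\,\zeta(w_{\mathbf a}).\tag{5}$$

*The equilibrium.* Let $\pi^*$ choose $a_1,a_2$ uniformly and $a_3=0$ at step 1, and let it use $w_{\mathbf a}(j,o)=\nu_jo/2$. Then (5) equals $\frac18-\frac{a_1}{32}$. Players 1 and 2 are indifferent and player 3 acts optimally, so $\pi^*$ is a Markov equilibrium.

*Coverage.* Let $\pi^b$ be uniform, except that $a_3$ is uniform on $\{1,2\}$ at step 1. Then $\xi=0$ in the data, so the data do not depend on $\omega$.

Every unilateral deviation from $\pi^*$ has $\mathbb E\xi=0$. Its mean first-step feature lies in coordinates 1–3, which span the range of $\mathbb E_{\pi^b}[\psi_1\psi_1^\top]$.

The difference $\psi^\pi-\psi^{\pi^*}$ lies in the span of coordinates 2–3 of block 1 and the zero-sum vectors on coordinates 5–7 of block 2. Under $\pi^b$, the first-step actions $a_1,a_3$ and the second-step case are independent and nondegenerate, with all three cases possible. So this span is the range of $\mathbb E[zz^\top]$. Neither matrix depends on $K,\nu,\omega$, and both modified conditions hold with an absolute constant.

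*The gap.* Let $F$ be the sum of the three first-step regrets, averaged over $\omega$. By (5), $F$ is a continuous function of the first-step mixed actions and the numbers $\bar w_{\mathbf a}\in[-\frac12,\frac12]$ and $\zeta(w_{\mathbf a})$. This function does not depend on $K$.

We claim that $F>0$ whenever all $\zeta(w_{\mathbf a})$ are zero. Suppose instead that $F=0$. Player 3 must then choose $a_3=0$. The advantages of $+1$ over $-1$ for the other players are
$$D_1=\tfrac12\omega_1\mathbb Ea_2+E_1,\qquad D_2=\tfrac12\omega_2\mathbb Ea_1+E_2,$$
where $|E_i|\le1/4$ and $E_i$ does not depend on $\omega_1,\omega_2$.

If either player used a pure action, the other's advantage would take both signs as $\omega$ varies, giving $F>0$. Hence both mix, and $D_1=D_2=0$ for every $\omega$. This forces $\mathbb Ea_1=\mathbb Ea_2=0$. With $X_i=\sum_{a_1,a_2}a_i\bar w_{(a_1,a_2,0)}$, we obtain
$$D_1=\frac1{16}+\frac{2X_1+\omega_0X_2}{32},\qquad D_2=\frac{2X_2+\omega_0X_1}{32}.$$
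Since $D_2=0$ for both values of $\omega_0$, we have $X_1=X_2=0$. Then $D_1=1/16$, a contradiction.

By compactness, $F$ is at least an absolute constant $c_1>0$ when all $\zeta(w_{\mathbf a})$ vanish. By (5), in general $F\ge c_1-\sum_{\mathbf a}|\zeta(w_{\mathbf a})|$.

At most $2N$ indices $j$ appear in the data. Given the data, the remaining signs $\nu_j$ are independent and uniform. Therefore
$$\mathbb E|\zeta(w_{\mathbf a})|\le4N/K+\sqrt{2/K}.$$
There are twelve joint actions. Taking $K$ to be a sufficiently large even multiple of $N$ gives $\mathbb EF\ge c_1/2$. The expected Nash gap is at least $\mathbb EF$. ∎

### A.3 First-Moment Preference Coverage Is Sufficient

**Lemma 3 (Concentration).** For a sufficiently large $C_0$, the following hold together with probability at least $1-\delta$.

1. $\theta_i\in\Theta_i$ for every $i$.
2. Every $P=P_h(\cdot\mid s,\mathbf a)$ satisfies
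$$Z(P):=\sum_{s'\ne s''}P(s')P(s'')\mathbf 1\{\chi(s')=\chi(s'')\}\le\frac1{2\bar B^2}.$$
3. For $h<H$, every $f$ allowed at $(h,s,\mathbf a)$ satisfies $\|(\hat P_h-P_h)f(s,\mathbf a)\|_*\le b_h(s,\mathbf a)$.

*Proof.* We allot failure probability $\delta/3$ to each part.

*Part 1.* Let $\Delta=\hat\theta_i-\theta_i$ and $G=\sum(y_i-\sigma(\langle\theta_i,z\rangle))z$, summing over fold $H$. On $\Theta$ we have $|\langle\theta,z\rangle|\le H$, so $\sigma'\ge1/\kappa$. Optimality of $\hat\theta_i$ and Taylor's theorem give
$$\sum\langle z,\Delta\rangle^2\le2\kappa\langle G,\Delta\rangle.$$
Since $\|\Delta\|^2\le4dH$, we get $\|\Delta\|_{\Sigma^r}\le2\kappa\|G\|_{(\Sigma^r)^{-1}}+2\sqrt{dH}$. By Lemma 8 and a union bound over $i$, this is at most $C_r$.

*Part 2.* For all $(s,\mathbf a)$ we have $P_h(s'\mid s,\mathbf a)\le\|\mu_h(s')\|_1$. Applying Assumption 1 to the sign of each coordinate of $\mu_h$ gives $\sum_{s'}\|\mu_h(s')\|_1\le d^{3/2}$. Every $Z(P)$ is thus bounded by the single random variable
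$$\sum_h\sum_{s'\ne s''}\|\mu_h(s')\|_1\|\mu_h(s'')\|_1\mathbf 1\{\chi(s')=\chi(s'')\},$$
whose mean is at most $Hd^3/M$. Apply Markov's inequality.

*Part 3.* For a fixed $f:\mathcal S\to[-H,H]$,
$$(\hat P_h-P_h)f(s,\mathbf a)=\psi(s,\mathbf a)^\top\Sigma_h^{-1}\Big[\sum_{\text{fold }h}\psi_h\big(f(s_{h+1})-P_hf(s_h,\mathbf a_h)\big)-\mu_hf\Big].$$
By Lemma 8, with probability at least $1-\delta'$ and for all $(s,\mathbf a)$,
$$|(\hat P_h-P_h)f|\le Hu_h\Big(\sqrt{d\log(1+n)+2\log(1/\delta')}+\sqrt d\Big).\tag{6}$$

Condition on $\chi$ and folds $h+1,\dots,H$. These determine $\mathcal V_{h+1}$ and are independent of fold $h$. Apply (6) to $\langle\lambda,f\rangle$ for all $B\le\bar B$, $f\in\mathcal F_B(\mathcal V_{h+1})$ and $\lambda\in\Lambda$, with $\delta'=\delta/(3H\bar B|\mathcal F_B||\Lambda|)$. By (1), $\log(1/\delta')=O(kB\iota)$. Since $\varepsilon\le1/2$, we also have $\|v\|_*\le2\max_{\lambda\in\Lambda}\langle\lambda,v\rangle$. The claim follows, and it extends to mixtures by convexity.

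For the Markov variant, apply (6) to the $2^S$ functions with values $\pm H$. By convexity, the resulting bound holds for all $f:\mathcal S\to[-H,H]$. In particular, it holds for $\langle\lambda,v_{h+1}(\cdot)\rangle$ for every table and every $\lambda\in\mathcal L$. ∎

**Lemma 4 (Selection).** Let $f^*$ be any selection of $E$, and let $P$ be a distribution on $\mathcal S$.

1. Some mixture $f$ of direction rules satisfies $\|Pf-Pf^*\|_*\le2H\varepsilon$.
2. If $Z(P)\le1/(2B^2)$, then some $f\in\mathcal F_B(E)$ satisfies $\|Pf-Pf^*\|_*\le5kH/B+2H\varepsilon$.

*Proof.* For a set $I$ of states, write $P_If=\sum_{s\in I}P(s)f(s)$. Given $\lambda'\in\mathcal L$, choose $\lambda\in\Lambda$ with $\lambda'-\lambda\in\varepsilon\mathcal L$. The definition of $f_\lambda$ gives
$$\langle\lambda',f^*(s)-f_\lambda(s)\rangle\le\langle\lambda'-\lambda,f^*(s)-f_\lambda(s)\rangle\le2H\varepsilon.$$
By the minimax theorem, there is $y_I\in\operatorname{conv}\{P_If_\lambda:\lambda\in\Lambda\}$ with
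$$\|y_I-P_If^*\|_*\le2H\varepsilon P(I).\tag{7}$$
Taking $I=\mathcal S$ proves part 1.

For part 2, call $j\in[M]$ *heavy* if $p_j=P(\chi^{-1}(j))>1/B$. Make each heavy index its own interval. Scan each remaining run of indices from left to right, closing an interval when its mass exceeds $1/B$ or the run ends. These *light* intervals have mass at most $2/B$. Fewer than $B$ intervals in total have mass above $1/B$, and there are at most $B$ runs. Hence there are at most $2B$ intervals.

For a heavy index $j$, let $s^{(j)}$ be the most likely state in $\chi^{-1}(j)$, and use the target rule for $f^*(s^{(j)})$. The contribution of $j$ to $Z(P)$ is
$$Z_j=\sum_{s\in\chi^{-1}(j)}P(s)\big(p_j-P(s)\big)\ge p_j\big(p_j-P(s^{(j)})\big).$$
The rule therefore disagrees with $f^*$ on mass at most $BZ_j$. The heavy indices contribute total error at most $2HBZ(P)\le H/B$.

Identify each light interval with its preimage $I$ under $\chi$, and take $y_I$ from (7). By Lemma 9, $\sum_Iy_I=\sum_Iy_I'$, where $y'_I\in\operatorname{conv}\{P_If_\lambda\}$ and all but at most $k$ terms have the form $P_If_\lambda$. Use those direction rules, and use arbitrary direction rules on the exceptional intervals. Each exception costs at most $2H\cdot2/B$. The total error is at most $H/B+4kH/B+2H\varepsilon$. ∎

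From now on we work on the event of Lemma 3.

**Lemma 5 (Promises are kept).** Start the output rule at $(h,s)$ with a certified promise $(\phi,\overline g,\underline g)$. Player $i$'s remaining value $V_i$ and best-response value $V_i^\dagger$ satisfy
$$V_i\ge\langle\theta_i,\phi\rangle-\underline g_i,\qquad V_i^\dagger\le\langle\theta_i,\phi\rangle+\overline g_i.$$

*Proof.* The opponents' future play depends on the past only through the step, state and promise. Player $i$ therefore faces a Markov decision process, and we use backward induction.

By the induction hypothesis and part 3 of Lemma 3, the best-response value after action $\mathbf a$ is at most
$$\langle\theta_i,q(\mathbf a)\rangle+\overline w_i(\mathbf a)+2b_h.$$
Likewise, the value of following the policy after $\mathbf a$ is at least
$$\langle\theta_i,q(\mathbf a)\rangle-\underline w_i(\mathbf a)-2b_h.$$
At $h=H$, both statements are equalities.

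Average the first bound over $p_{-i}$ and maximize over $a_i$. Average the second over $p$. Since $\theta_i\in\Theta_i$, the differences $V_i^\dagger-\langle\theta_i,\phi\rangle$ and $\langle\theta_i,\phi\rangle-V_i$ are bounded by the second entries of the minima in (3) and (4). Both differences are also at most $H$. ∎

Now fix a product policy $\pi$. For a history $t$ at step $h$, let $\Phi(t)\in\Psi$ be the expectation of $\sum_{l\ge h}\bar\psi_l$ when $\pi$ is played from $t$. Define $\Phi(t,\mathbf a)$ in the same way, with the current action fixed to $\mathbf a$. The *feature advantage* is
$$A_i(t,a_i)=\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}(t)}\Phi(t,\mathbf a)-\Phi(t).$$
It has mean zero under $a_i\sim\pi_i(t)$. Write $A_{h,i}$ for its value at step $h$ of a trajectory. For every $\pi'=(\pi_i',\pi_{-i})$, telescoping gives
$$\mathbb E_{\pi'}\sum_hA_{h,i}=\psi^{\pi'}-\psi^\pi.\tag{8}$$

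The next lemma explains why first moments suffice. A player can choose to deviate only when the advantage points in a given direction, so large advantages cannot be hidden by cancellation.

**Lemma 6.** For every $h$ and every $\pi'=(\pi_i',\pi_{-i})$,
$$\mathbb E_{\pi'}\|A_{h,i}\|_{(\Sigma^r)^{-1}}\le3\sqrt{dH}\,U_i^r(\pi).$$

*Proof.* Fix $e\in\mathbb R^{dH}$ and define two unilateral deviations $\pi^\pm$. Both follow $\pi_i'$ before step $h$ and $\pi_i$ after it. At step $h$, they draw $a_i$ from $\pi_i'$ and keep it if $\pm\langle e,A_i(t,a_i)\rangle>0$. Otherwise they redraw from $\pi_i$. By (8) and the mean-zero property,
$$\psi^{\pi^\pm}-\psi^\pi=\mathbb E_{\pi'}\Big[\sum_{l<h}A_{l,i}+A_{h,i}\mathbf 1\{\pm\langle e,A_{h,i}\rangle>0\}\Big].$$
Subtracting the two identities gives
$$\mathbb E_{\pi'}|\langle e,A_{h,i}\rangle|=\langle e,\psi^{\pi^+}-\psi^{\pi^-}\rangle\le2\|e\|_{\Sigma^r}U_i^r(\pi).$$
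Average over a centered Gaussian $e$ with covariance $(\Sigma^r)^{-1}$. A standard Gaussian has mean absolute value greater than $2/3$, so the left side becomes at least $\frac23\mathbb E_{\pi'}\|A_{h,i}\|_{(\Sigma^r)^{-1}}$. Finally, $\mathbb E\|e\|_{\Sigma^r}\le\sqrt{dH}$. ∎

For $h<H$, define the selection error $\rho_h$ to be $5kH/B_h+2H\varepsilon$ for Algorithm 1, $2H\varepsilon$ for the public-coin variant, and zero for the Markov variant. Put $\rho_H=0$ and $e_h=4b_h+2\rho_h+3\varepsilon$. In each case, (2) gives
$$e_h\le CH\sqrt\iota\;\Gamma(u_h)\quad(h<H),\qquad e_H=3\varepsilon.\tag{9}$$
For Algorithm 1, this uses $k/B_h\le(ku_h)^{2/3}$ and $\sqrt{kB_h}\,u_h\le\sqrt2(ku_h)^{2/3}$.

For a history $t$ at step $h$, define, with play starting from $t$,
$$\overline J_i(t)=\max_{\pi_i'}\mathbb E_{\pi_i',\pi_{-i}}\sum_{l\ge h}\big[\bar r_i(A_{l,i})+e_l\big],\qquad \underline J(t)=\mathbb E_\pi\sum_{l\ge h}e_l.$$

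**Lemma 7 (Good promises exist).** For every history $t$ ending at $(h,s)$, there is a certified promise $v(t)=(\phi,\overline g,\underline g)$ such that
$$\|\phi-\Phi(t)\|_*\le\varepsilon,\qquad\overline g_i\le\overline J_i(t),\qquad\underline g_i\le\underline J(t).$$
For the Markov variant, we assume that $\pi$ is Markov, and these promises then form a feasible table.

*Proof.* Use backward induction. Let $\phi$ be the first point of $\mathcal N$ within $\varepsilon$ of $\Phi(t)$, and let $p=\pi(t)$.

For $h<H$ and each $\mathbf a$, the function $f^*_{\mathbf a}(s')=v(t,\mathbf a,s')$ is a selection of $\mathcal V_{h+1}$. Lemmas 3 and 4 supply an allowed $f_{\mathbf a}$ with
$$\|\hat P_hf_{\mathbf a}-P_hf^*_{\mathbf a}\|_*\le b_h+\rho_h.$$
In the Markov variant, the construction depends only on the step and state, so we may take $f_{\mathbf a}=f_{\mathbf a}^*$. The induction hypothesis now gives
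$$\|q(\mathbf a)-\Phi(t,\mathbf a)\|_*\le b_h+\rho_h+\varepsilon,$$
$$\overline w_i(\mathbf a)\le P_h\overline J_i(t,\mathbf a,\cdot)+b_h+\rho_h,\qquad \underline w_i(\mathbf a)\le P_h\underline J(t,\mathbf a,\cdot)+b_h+\rho_h.$$
These inequalities also hold at $h=H$, with zero continuation terms.

Because $\bar r_i$ is 1-Lipschitz, the right side of (3) is at most
$$\max_{a_i}\Big[\bar r_i(A_i(t,a_i))+\mathbb E_{p_{-i}}\big(P_h\overline J_i+4b_h+2\rho_h+2\varepsilon\big)\Big]=\overline J_i(t)-\varepsilon.$$
Similarly, $\mathbb E_p\Phi(t,\mathbf a)=\Phi(t)$ and $\bar r_i(0)=0$ show that the right side of (4) is at most $\underline J(t)-\varepsilon$.

Both $\underline J(t)$ and $\overline J_i(t)$ are nonnegative. For the latter, take $\pi_i'=\pi_i$ and apply Jensen's inequality to the convex function $\bar r_i$. The smallest grid values satisfying (3) and (4) therefore obey the claimed bounds. ∎

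**Proof of Theorem 3.** Lemma 5, the choice of $v_1$, and Lemma 7 give
$$\operatorname{Nash-Gap}(\hat\pi)\le\sum_i\big[\overline J_i(s_1)+\underline J(s_1)\big].$$
Since $\theta_i\in\Theta_i$, we have $\bar r_i(x)\le\langle\theta_i,x\rangle+2C_r\|x\|_{(\Sigma^r)^{-1}}$. Combining this with (8) and Lemma 6 yields
$$\overline J_i(s_1)+\underline J(s_1)\le\max_{\pi_i'}\big(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\big)+6C_rH\sqrt{dH}\,U_i^r(\pi)+2\max_{\pi_i'}\mathbb E_{\pi_i',\pi_{-i}}\sum_he_h.$$
Apply (9) and Jensen's inequality for the increasing concave function $\Gamma$, and sum over $i$. The event of Lemma 3 does not depend on $\pi$, so the bound holds for all comparators simultaneously. ∎

**Proof of Corollary 1.** Conditions (R) and (P) imply, for every $i$,
$$U_i^r(\pi^*)^2\le C^*\operatorname{tr}\big((\Sigma^r)^{-1}\mathbb E[zz^\top]\big),\qquad U^P_{h,i}(\pi^*)^2\le C^*\operatorname{tr}\big(\Sigma_h^{-1}\mathbb E_{\pi^b}[\psi_h\psi_h^\top]\big).$$
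We have $\|z\|^2\le4H$ and $n+1\ge N/H$. By Lemma 10, the expected traces are at most $5dH^3/N$ and $2dH/N$, respectively. Substitute into Theorem 3 and apply Jensen's inequality. The failure event contributes at most $mH\delta\le m/N$. ∎

### A.4 Auxiliary Lemmas

**Lemma 8** (Abbasi-Yadkori et al., 2011, Theorem 1, with the usual determinant bound). Let $x_1,\dots,x_n\in\mathbb R^D$ be predictable, with $\|x_j\|^2\le L$. Let $\xi_j$ be conditionally $R$-sub-Gaussian martingale differences, and let $\Sigma=I+\sum_jx_jx_j^\top$. With probability at least $1-\delta$,
$$\Big\|\sum_j\xi_jx_j\Big\|_{\Sigma^{-1}}^2\le R^2\big(D\log(1+nL)+2\log(1/\delta)\big).$$

**Lemma 9** (Shapley–Folkman; Starr, 1969). Let $Y_1,\dots,Y_J\subset\mathbb R^k$ be finite and nonempty. Every point of $\sum_j\operatorname{conv}Y_j$ can be written as $\sum_jy_j$, where $y_j\in\operatorname{conv}Y_j$ for all $j$ and $y_j\in Y_j$ for all but at most $k$ indices.

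**Lemma 10.** Let $x_1,x_2,\ldots\in\mathbb R^D$ be i.i.d. with $\|x_j\|^2\le L$, and let $\Sigma_n=I+\sum_{j\le n}x_jx_j^\top$. Then
$$\mathbb E\operatorname{tr}\big(\Sigma_n^{-1}\mathbb E[x_1x_1^\top]\big)\le\frac{(1+L)D}{n+1}.$$

*Proof.* The left side equals $\mathbb E[x_{n+1}^\top\Sigma_n^{-1}x_{n+1}]$. Since $\Sigma_{n+1}\preceq(1+L)\Sigma_n$, it is at most $(1+L)\,\mathbb E[x_{n+1}^\top\Sigma_{n+1}^{-1}x_{n+1}]$. The $n+1$ quantities $x_j^\top\Sigma_{n+1}^{-1}x_j$ have the same distribution and sum to at most $D$. ∎
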